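\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{ex}[lemma]{Example}
\newenvironment{example}{\begin{ex}}{\hspace*{\fill}$\diamondsuit$\end{ex}}
\newenvironment{prot}{\small\ttfamily\begin{tabbing}}{\end{tabbing}}
\newcommand{\jump}{\hspace*{1em}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Strongly Linearizable Test-and-Set Needs Quadratic Work\\
against an Adaptive Adversary,\\
Even with Deterministic $(n-1)$-Process Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearizable $n$-process test-and-set can be assembled from randomized
two-process test-and-set so that $n$ operations take $O(n)$ expected steps
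in all. We show that strongly linearizable test-and-set admits no such
reduction. Consider any randomized wait-free strongly linearizable
implementation from multi-writer registers and from arbitrary deterministic
objects that are each shared by at most $n-1$ processes. An adaptive
adversary can force it to take at least $(n-2)^2/2$ expected steps in all.
For the one-shot object, $O(n^2)$ steps suffice with registers alone.
The same short proof extends the quadratic lower bound of Attiya and Censor
for wait-free consensus to these objects. For wait-free consensus from
readable deterministic objects of consensus number at most $c\le n-2$,
it gives the bound $(n-c-1)^2/2$.
\end{abstract}

\section{Introduction}
\label{sect.intro}
Test-and-set picks one winner among the processes that call it, and tells
the others only that they have lost. Tromp and Vit\'anyi \cite{TV02}
implemented it for two processes with a constant expected number of reads
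and writes. By \cite{AGTV92}, the $n$-process object can be built
deterministically from two-process ones. This led Tromp and Vit\'anyi to
conclude that the whole difficulty of test-and-set lies in the two-process
case. It also makes test-and-set much cheaper than consensus.

The reduction is linearizable \cite{HW90}. Since then it has been
discovered that a linearizable implementation need not behave like an
atomic object inside a randomized program \cite{GHW11}. For test-and-set
the defect is easy to describe. A process can lose and go on to flip coins
while the scheduler is still free to choose the winner. The accepted remedy
is {\em strong} linearizability, under which the order of operations is
never revised. So the question of \cite{TV02,AGTV92} comes up again.
What does a test-and-set cost that can stand in for the atomic object,
and how much do solutions for fewer processes help?

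We show that it costs as much as consensus. Solutions for fewer processes
save at most a constant factor, even if every set of $n-1$ processes is
given atomic deterministic objects of any kind it likes.

{\bf Interprocess Communication:}
The processes are asynchronous and communicate through atomic shared
objects. Registers may be read and written by everybody, and there is no
limit on their size or number. In addition we admit {\em narrow} objects:
deterministic objects of any type, each of which is off limits to at least
one process. Two-process test-and-set is narrow, and so is a
compare-and-swap word shared by $n-1$ processes.

{\bf Randomization:}
Processes flip private coins, which may affect the running time but never
the correctness of an answer. The schedule is chosen by an adaptive
adversary, which sees the outcome of a flip before the process can act on
it. This is the adversary of \cite{TV02}.

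{\bf Complexity Measures:}
We count accesses to shared objects. Our main measure is the {\em work}:
the expected number of accesses of all processes together, when each
performs one operation.

{\bf Related Work:}
In its one-shot form, the construction of \cite{AGTV92} is a door bit
followed by a tournament of two-process matches; see \cite{GW19}.
It has work $O(n)$, and each process makes $O(\log n)$ expected accesses.
The published step lower bounds for linearizable test-and-set are at most
logarithmic and assume bounded contention; see \cite{AEF25,AE26}.

Strong linearizability is due to Golab, Higham, and Woelfel \cite{GHW11}.
The known negative results about it are mostly impossibility theorems for
deterministic implementations \cite{HHW12,DW15,ACE24}. Closest to ours is
the paper of Attiya, Casta\~neda, and Enea \cite{ACE24}. They extract
agreement protocols from strongly linearizable queues and stacks, and so
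rule out lock-free implementations from test-and-set, fetch-and-add, and
swap. We share with them the observation that strong linearizability
conceals an agreement.

For randomized consensus from registers, Aspnes \cite{As98} proved that the
work is $\Omega(n^2/\log^2 n)$. He combined the bivalence argument of
\cite{FLP85} with a coin-flipping game in which the adversary hides an
outcome by stopping the process that holds it. Bar-Joseph and Ben-Or
\cite{BB98} used such games for synchronous systems. Attiya and Censor
\cite{AC08} obtained the tight bound $\Theta(n^2)$, using layered
executions and concentration of measure. Their lower bound also covers
protocols that tolerate only a constant fraction of crashes, which we do
not treat. Our proof takes from \cite{As98} the hiding of outcomes, from
\cite{FLP85,LA87,He91} the analysis of commuting and overwriting accesses,
and from Ruppert \cite{Ru00} the treatment of readable objects.

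{\bf Present Results:}
All results concern wait-free protocols and the adaptive adversary.
\begin{itemize}
\item
Strongly linearizable test-and-set from registers and narrow objects needs
work at least $(n-2)^2/2$ (Theorem~\ref{theo.tas}). For the one-shot object,
registers alone achieve work $O(n^2)$ (Theorem~\ref{theo.upper}).
The cost per process is thus $\Theta(n)$, exponentially more than that of
linearizable test-and-set.
\item
Consensus from registers and narrow objects also needs work at least
$(n-2)^2/2$. If we add readable deterministic objects of consensus number at
most $c\le n-2$, open to all processes, it needs $(n-c-1)^2/2$
(Theorem~\ref{theo.cons}).
\item
For every $c$ with $2\le c\le n-2$, one such readable type achieves
consensus with work $O(n+(n-c)^2)$ (Theorem~\ref{theo.tight}).
\end{itemize}
For instance, one $n$-process consensus object solves consensus in $n$
accesses. Consensus objects for all sets of $n-1$ processes are
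asymptotically no better than registers.

The new tool is a potential defined by clipped expectations. It turns every
coin flip, however decisive, into a martingale step of variance at most
one. The adversary may therefore abandon a plan and adopt a new one as often
as it likes, and the risks of all its plans still add up to little.
Processes are stopped only within a plan, and are all available again for
the next one.

\section{Preliminaries}
There are $n\ge3$ processes $P_0,\ldots,P_{n-1}$, each of which performs
one operation of the implemented object. The {\em first} member of a set of
processes is the one with the least index.

\subsection{Shared Objects, Moves}
An {\em access} applies one operation to one shared object, atomically.
All shared objects are deterministic: the state of the object and the
access determine the response and the next state. A {\em register} supports
reads and writes. An object is {\em narrow} if there is a process that
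accesses it in no execution.

Upon invocation, and after each access, a process computes locally. In doing
so it may {\em flip a coin}, by which we mean drawing from any countable
distribution. Outcomes of probability zero are disregarded. Afterwards the
process has either {\em returned}, or is {\em poised} to make a definite
access. A {\em move} is an access together with the local computation that
follows it.

A {\em configuration} lists the states of the objects and the local states
of the processes. In an {\em initial} configuration all processes have been
invoked and none has moved. We consider only configurations that can be
reached from an initial one.

A {\em script} for a configuration $C$ is a sequence $\sigma$ of distinct
processes that have not returned in $C$. We write $C\sigma$ for any
configuration that results when they move once each, in this order. Their
accesses are already fixed in $C$. Hence the possible configurations
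$C\sigma$ differ only in the coin outcomes held by members of $\sigma$, and
every combination of these outcomes can occur.

\subsection{Adversary}
An {\em adaptive adversary} chooses the process that moves next, as a
function of the entire execution so far, coin outcomes included. It need
not be fair.

\subsection{Complexity}
A protocol is {\em wait-free} if, against every adaptive adversary, each
process makes finitely many accesses in expectation. In particular, from
every configuration, a process that runs alone returns with probability
one. The {\em work} of a protocol is the supremum, over adaptive
adversaries, of the expected total number of accesses.

\section{Test-and-Set Implementation}
We specify the one-shot object. A lower bound for it holds equally for an
object that can also be reset.

\begin{definition}
A {\em test-and-set object} answers 0 to the first operation applied to it
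and 1 to all later ones. A {\em linearization} of a finite execution is a
sequence of all its completed operations and some of its pending ones, with
responses that obey this rule. Completed operations keep their actual
responses. An operation that returned before another was invoked must come
earlier in the sequence.
\end{definition}

\begin{definition}
An implementation is {\em strongly linearizable} \cite{GHW11} if one can
assign a linearization $\lambda(E)$ to every finite execution $E$, so that
$\lambda(E)$ is a prefix of $\lambda(E')$ whenever $E$ is a prefix of $E'$.
Executions include the outcomes of the coins flipped in them.
\end{definition}

\begin{example}
In the tournament construction, a process that finds the door closed
returns 1. Otherwise it closes the door and plays the matches. Take three
processes, and let $P_0$ and $P_1$ pass the door and pause. Then $P_2$
returns 1, and flips a fair coin to guess who beat it. With an atomic
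object the guess would be right with probability $\frac12$. Here the
adversary looks at the guess and lets the other process run alone, so that
the guess is always wrong.
\end{example}

A loser need not learn who won, so test-and-set does not directly give
consensus. The next definition captures what the two have in common.

\begin{definition}\label{def.choice}
A {\em choice protocol} is a wait-free protocol together with a {\em label}
$\ell(C)\in\{+1,-1\}$ for each configuration $C$ in which some process has
returned, subject to the following conditions.
\begin{description}
\item[(C1)] Further moves do not change the label.
\item[(C2)] If $P_0$ has returned and no other process has moved, the label
is $+1$. If $P_1$ has returned and no other process has moved, it is $-1$.
\item[(C3)] If two configurations differ only in the local state of one
process, and some other process has returned in them, then their labels are
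equal.
\end{description}
\end{definition}

Nobody has returned in an initial configuration of a choice protocol.
Otherwise that configuration would have a label, and running one of
$P_0,P_1$ alone would make (C1) contradict (C2).

\begin{lemma}\label{lem.choice}
Every wait-free strongly linearizable implementation of test-and-set is a
choice protocol.
\end{lemma}

\begin{proof}
Let execution $E$ lead to a configuration $C$ in which somebody has
returned. Then $\lambda(E)$ is not empty. Let $w$ be the process whose
operation comes first in it. That operation stays first in every extension
of $E$, so $w$ can only return 0 and the others can only return 1. By
wait-freedom, $w$ has returned in some extension. Thus $w$ is the one and
only process that has returned 0 in some configuration reachable from $C$.
It depends on $C$ alone, and we denote it by $w(C)$. Put $\ell(C)=+1$ if
$w(C)=P_0$, and $\ell(C)=-1$ otherwise.

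Condition (C1) is clear. A process that is the only one to move cannot tell
that anybody else was invoked, so it returns 0. This gives (C2).

For (C3), let $C$ and $D$ differ only in the local state of $r$. If
$w(C)=w(D)=r$ we are done. Otherwise we may assume $w(C)\ne r$. Some run of
$w(C)$ alone from $C$, possibly empty, ends with $w(C)$ having returned 0.
The same run is possible from $D$. Hence $w(D)=w(C)$.
\end{proof}

\begin{definition}
Let $A$ be a set of processes. Configurations $C$ and $D$ of a choice
protocol are {\em equivalent for $A$}, written $C\sim_A D$, if
\begin{itemize}
\item the objects and the members of $A$ have the same states in $C$ as in
$D$; and
\item every sequence of moves by members of $A$, possibly empty, after which
a member of $A$ has returned, leads to the same label from $C$ as from $D$.
\end{itemize}
In the second condition the same coin outcomes are used on both sides.
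\end{definition}

This is an equivalence relation. It is preserved when a member of $A$ makes
the same move on both sides, and it implies equivalence for every subset
of~$A$.

\begin{lemma}\label{lem.equiv}
If $C$ and $D$ differ only in the local state of one process outside $A$,
then $C\sim_A D$. If $\sigma$ is a script for $C$ with no member in $A$,
then all configurations $C\sigma$ are equivalent for $A$.
\end{lemma}

\begin{proof}
After identical moves by members of $A$, the two configurations still differ
only in that one process, and (C3) applies. For the second statement, change
the coin outcomes of the members of $\sigma$ one at a time.
\end{proof}

The shared objects enter the lower bound through a single property.

\begin{definition}\label{def.rec}
Let $1\le k<n$. A choice protocol is {\em $k$-reconcilable} if the following
holds for every configuration $C$ in which nobody has returned, and every
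division of all $n$ processes into two nonempty teams. There are scripts
$\sigma$ and $\tau$ that begin with members of different teams, and a set
$A$ of at least $n-k$ processes that occur in neither script, such that
$C\sigma\sim_A C\tau$.
\end{definition}

\begin{lemma}\label{lem.narrow}
A choice protocol that uses only registers and narrow objects is
$2$-reconcilable.
\end{lemma}

\begin{proof}
We find $a$ and $b$ in different teams and let $A$ consist of the other
$n-2$ processes. If some such $a$ and $b$ are poised at different objects,
take $\sigma=ab$ and $\tau=ba$. With equal coin outcomes, these scripts
produce the same configuration.

Otherwise every process is poised at the same object as every member of the
other team. Both teams are nonempty, so all $n$ processes are poised at one
object. That object is not narrow, hence it is a register. Pick any $a$ and
$b$ in different teams, named so that if exactly one of them is about to
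write, it is $b$. Now either $a$ reads, or both write. In both cases, given
the same coin outcome for $b$, the configurations $Cab$ and $Cb$ differ only
in the local state of $a$. Take $\sigma=ab$ and $\tau=b$, and apply
Lemma~\ref{lem.equiv}.
\end{proof}

Note that we never have to stop all the users of a narrow object. A single
process that is busy elsewhere is enough.

\section{Algorithm of the Adversary}
Fix a $k$-reconcilable choice protocol and put $h=n-k$. The adversary holds
two plans, called witnesses. One is a way to avoid the label $-1$, and the
other a way to avoid the label $+1$. It makes only moves that both of them
ask for.

The witnesses are steered by a potential $\varphi(C,A)$, which measures how
far $C$ leans toward $+1$ when only members of $A$ may move. Its unit is
the price of stopping one process. Let $\clip_u(v)$ be the point of the
interval $[u-1,u+1]$ that is nearest to $v$.

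\begin{lemma}\label{lem.pot}
There is a function $\varphi(C,A)$ with values in $[-h,h]$, defined for all
configurations $C$ and all sets of processes $A$, with these properties.
\begin{description}
\item[(P1)] $\varphi(C,\emptyset)=0$. If a member of $A$ has returned in
$C$, then $\varphi(C,A)=h\,\ell(C)$.
\item[(P2)] In all other cases, let $r$ be the first member of $A$, and let
$C'$ be the random configuration after a move of $r$. Then
$u=\varphi(C',A\setminus\{r\})$ does not depend on the coin outcome, and
\[
\varphi(C,A)=\E\bigl[\clip_u(\varphi(C',A))\bigr].
\]
\item[(P3)] If $C\sim_A D$, then $\varphi(C,A)=\varphi(D,A)$.
\end{description}
\end{lemma}

\begin{proof}
We use induction on $|A|$. For the empty set, (P1) is the definition. Let
$A$ have first member $r$, and call $C$ {\em final} if a member of $A$ has
returned in it. If $C$ is not final, the possible configurations $C'$ differ
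only in the local state of $r$. By Lemma~\ref{lem.equiv} and (P3) for
$A\setminus\{r\}$, the number $u(C)=\varphi(C',A\setminus\{r\})$ is well
defined.

For final $C$ put $\varphi_j(C)=h\,\ell(C)$ for all $j\ge0$. For other $C$
put $\varphi_0(C)=-h$ and
\[
\varphi_{j+1}(C)=\E\bigl[\clip_{u(C)}(\varphi_j(C'))\bigr].
\]
Since $\clip_u(v)$ lies between $u$ and $v$, all values stay in $[-h,h]$.
Since it is nondecreasing in $v$, we get $\varphi_0\le\varphi_1\le\cdots$.
Let $\varphi(\cdot,A)$ be the limit. It satisfies (P1). It satisfies (P2) by
the continuity of $\clip_u$ and bounded convergence.

Now let $C\sim_A D$. Either both are final, with the same label, or neither
is. In the latter case $r$ gets the same response in both and flips the same
coin, and equal outcomes give $C'\sim_A D'$. So $u(C)=u(D)$. Induction on
$j$, for all equivalent pairs at once, now shows
$\varphi_j(C)=\varphi_j(D)$. This proves (P3).
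\end{proof}

\begin{definition}\label{def.witness}
An {\em ordinary witness} consists of a {\em sign} $s\in\{+1,-1\}$, a script
$\sigma$, a {\em crew} $A$ of processes that do not occur in the script, and
a real number $X$, its {\em deviation}. It may be created, with $X=0$, in a
configuration $C$ in which nobody has returned, provided that
\begin{equation}\label{eq.create}
|A|\ge h \quad\text{and}\quad s\,\varphi(C\sigma,A)\ge0 .
\end{equation}
By Lemma~\ref{lem.equiv} and (P3), the value $\varphi(C\sigma,A)$ does not
depend on the coins flipped in $\sigma$.

The witness {\em requests} the process at the head of its script, or the
first member of its crew if the script is empty. When the requested process
$r$ moves, taking $C$ to $C'$, the witness is {\em advanced}:
\begin{prot}
advance: \\
\\
if the script is not empty \\
then delete $r$ from the script \\
else \\
\jump $v:=\varphi(C',A)$; $u:=\varphi(C',A\setminus\{r\})$ \\
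\jump $z:=\clip_u(v)$ \\
\jump $X:=X+s\,(z-\varphi(C,A))$ \\
\jump if $sv<sz$ then remove $r$ from $A$
\end{prot}
The witness is {\em broken} if $X\le-h$.

There are also two {\em solo witnesses}, created in the initial
configuration. One has sign $+1$ and always requests $P_0$. The other has
sign $-1$ and always requests $P_1$. Advancing them does nothing, and their
deviation is always 0.
\end{definition}

The adversary runs the program below. Its witnesses $W_+$ and $W_-$ have
signs $+1$ and $-1$, and $C$ denotes the current configuration. The call
$\mathrm{new}(s,\sigma,A)$ creates an ordinary witness.

\begin{prot}
adversary: \\
\\
$W_+,W_-:=$ the solo witnesses \\
while no witness is broken do \\
\jump if some process has returned \\
\jump then keep only the witness of sign $-\ell(C)$ \\
\jump else if the two requests differ \\
\jump\jump then reconcile \\
\jump let the requested process move \\
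\jump advance every witness still held \\
\\
reconcile: \\
\\
for every process $r$ do \\
\jump $B:=$ the set of all processes but $r$ \\
\jump if $W_+$ or $W_-$ requests $r$ \\
\jump then $V_r:=$ that witness \\
\jump else if $\varphi(Cr,B)\ge0$ \\
\jump\jump then $V_r:=\mathrm{new}(+1,r,B)$ \\
\jump\jump else $V_r:=\mathrm{new}(-1,r,B)$ \\
form two teams by the signs of the $V_r$ \\
take $\sigma,\tau,A$ from Definition~\ref{def.rec}, with \\
\jump $\sigma$ beginning with $a$ of team $+1$ and \\
\jump $\tau$ beginning with $b$ of team $-1$ \\
if $\varphi(C\sigma,A)\ge0$ \\
then $W_+:=\mathrm{new}(+1,\tau,A)$; $W_-:=V_b$ \\
else $W_+:=V_a$; $W_-:=\mathrm{new}(-1,\sigma,A)$
\end{prot}

Once a witness is broken, the adversary schedules the processes
arbitrarily.

\section{Proof of the Lower Bound}
The argument has two parts. First we show that the adversary can go on for
as long as no witness is broken. Then we show that breaking a witness takes
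long, because the deviations are martingales with small increments.

\begin{lemma}\label{lem.witness}
Let $W$ be an unbroken witness of sign $s$ that has requested, and been
advanced over, every move since its creation. Suppose that the current
configuration $C$ does not have label $s$. Then $W$ requests a process that
has not returned. If $W$ is ordinary and its script is empty, then moreover
(P2) applies to $C$ and its crew.
\end{lemma}

\begin{proof}
If $W$ is a solo witness, then only its process has moved. Had that process
returned, the label would be $s$ by (C2). If $W$ has a nonempty script, then
the process at its head has not moved since $W$ was created, and nobody had
returned at that time. There remains the case of an empty script. Let $A$ be
the current crew, and let $d$ be the number of processes removed from it so
far.

\begin{claim}\label{claim.inv}
$s\,\varphi(C,A)-d\ge X$.
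\end{claim}

\begin{proof}
When the script has just been completed, $d=X=0$ and the claim is
\eqref{eq.create}. Consider a later advance from $C$ to $C'$, with $A$, $d$,
$X$ denoting the values before it.

If $sv\ge sz$, the crew is kept, and the left side becomes $sv-d\ge sz-d$.
If $sv<sz$, then $v$ was clipped on the side unfavorable to $s$, so that
$sz=su-1$. The mover is removed, and the left side becomes
$su-(d+1)=sz-d$. In both cases the left side is now at least
\begin{align*}
sz-d&=s\,\varphi(C,A)-d+s\,(z-\varphi(C,A))\\
&\ge X+s\,(z-\varphi(C,A)),
\end{align*}
which is the new deviation.
\end{proof}

Since $W$ is not broken, the claim gives $s\,\varphi(C,A)>d-h$. If $A$ were
empty, we would have $d\ge h$ and $\varphi(C,A)=0$, a contradiction. If a
member of $A$ had returned, the label would be $-s$, so that
$s\,\varphi(C,A)=-h$, again a contradiction. Hence $A$ is nonempty and none
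of its members has returned.
\end{proof}

\begin{lemma}\label{lem.run}
As long as no witness is broken, every iteration of the adversary's loop is
well defined and makes a move that is requested by all witnesses held.
\end{lemma}

\begin{proof}
We use induction on the iterations. By the induction hypothesis, the
witnesses held have requested every move since their creation.

Suppose that some process has returned. The label never changes afterwards,
so the witness of sign $-\ell(C)$ is still held. By
Lemma~\ref{lem.witness}, the process it requests can move.

Suppose that nobody has returned. Then Lemma~\ref{lem.witness} applies to
both witnesses. If they request the same process, we are done. Otherwise
the two requested processes land in different teams, so both teams are
nonempty and Definition~\ref{def.rec} applies. The new witnesses $V_r$
satisfy \eqref{eq.create}, because $n-1\ge h$. By (P3) we have
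$\varphi(C\sigma,A)=\varphi(C\tau,A)$, so the witness created at the end of
\texttt{reconcile} satisfies \eqref{eq.create} too. After the first
alternative both $W_+$ and $W_-$ request $b$, and after the second both
request $a$. In each case they have the required signs.
\end{proof}

\begin{theorem}\label{theo.main}
Every $k$-reconcilable choice protocol has work at least $(n-k)^2/2$.
The bound holds even if only the moves that flip a coin are counted.
\end{theorem}

\begin{proof}
Run the adversary above, and let $T$ be the number of moves made until a
witness is broken. By Lemma~\ref{lem.run}, the loop can end in no other way.
The protocol is wait-free, so $T$ is finite with probability one.

Let $Z_t$ be the sum of $X^2$ over all witnesses created so far, after
$\min(t,T)$ moves. A witness that is no longer held keeps its last
deviation. A new witness contributes 0. So only an advance with an empty
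script can change the sum.

Condition on the execution up to such an advance. By
Lemma~\ref{lem.witness}, property (P2) applies. Hence $u$ is already
determined, and $\E z=\varphi(C,A)$. The increment $\Delta$ of $X$ therefore
has mean zero. Since $|z-u|\le1$, its variance is at most
$\E(z-u)^2\le1$. It follows that
\[
\E(X+\Delta)^2\le X^2+1 .
\]
If the move flips no coin, then $\Delta=0$.

Each move advances at most two witnesses. So, if $F$ is the total number of
moves that flip a coin, then $\E Z_t\le2\,\E F$ for all $t$. A broken
witness has $X^2\ge h^2$, and therefore
\[
h^2\Pr[T\le t]\le\E Z_t\le2\,\E F .
\]
Letting $t$ tend to infinity gives $\E F\ge h^2/2$.
\end{proof}

\begin{theorem}\label{theo.tas}
Every randomized wait-free strongly linearizable implementation of
$n$-process test-and-set from registers and deterministic narrow objects has
work at least $(n-2)^2/2$ against the adaptive adversary. For $n\ge3$ there
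is no deterministic implementation of this kind.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem.choice} and~\ref{lem.narrow} with
Theorem~\ref{theo.main}. A deterministic implementation would have no moves
that flip a coin.
\end{proof}

In particular, some process makes at least $(n-2)^2/(2n)$ expected accesses.
Long executions are also typical: since $\E Z_t\le2t$, the adversary obtains
more than $t$ moves with probability at least $1-2t/(n-2)^2$.

The theorem carries over to every object that yields test-and-set by a
single operation per process. Examples are fetch-and-increment, swap,
compare-and-swap, and a queue or stack that initially holds one item.

\begin{example}
Here is what clipping does to a decisive coin. Suppose that the next flip of
$r$ makes $v$ equal to $h$ or $-h$, with equal probability, and that $u=0$.
Then $z=\pm1$ and $\varphi(C,A)=0$. A witness that likes the outcome keeps
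$r$, and its deviation grows by 1. A witness that dislikes the outcome
removes $r$ before anybody else can learn it, and its deviation drops by
only 1.

Removal from a crew concerns only the witness in question. Process $r$ may
serve in the crew of the very next one. This is why the number of calls of
\texttt{reconcile} plays no role in the bound.
\end{example}

\section{Matching Algorithm}
The upper bound is the standard election by a tree of consensus protocols.
We use the theorem of Aspnes and Censor \cite{AsC10}: $m$ processes can
solve wait-free binary consensus from multi-writer registers, each making
$O(m)$ expected accesses against the adaptive adversary. We do not bound
the memory used.

Place the processes at the leaves of a balanced binary tree. Give every node
$x$ a register $N_x$. Give every internal node a binary consensus protocol
for the processes below it. Process $P_i$ executes:

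\begin{prot}
test\_and\_set: \\
\\
$x:=$ leaf of $P_i$; $id:=i$ \\
while $x$ is not the root do \\
\jump write $N_x:=id$ \\
\jump propose child $x$ at the parent of $x$, \\
\jump\jump and let $y$ be the child decided \\
\jump read $id:=N_y$ \\
\jump $x:=$ parent of $x$ \\
if $id=i$ then return 0 else return 1
\end{prot}

\begin{theorem}\label{theo.upper}
This is a wait-free strongly linearizable one-shot test-and-set from
registers. Against the adaptive adversary each process makes $O(n)$ expected
accesses, so the work is $O(n^2)$.
\end{theorem}

\begin{proof}
A decided child $y$ was proposed by somebody who had already written $N_y$.
By induction on the height, all processes that reach a node hold the same
$id$, which belongs to a process that has been invoked. Let $w$ be the
process elected at the root.

Let $\lambda(E)$ be empty if nobody has returned in $E$. Otherwise let it
consist of the operation of $w$, followed by the other completed operations
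in the order of their returns. Since $w$ was invoked before the first
return, this is a linearization. Extending $E$ only appends to it.

The expected cost of a process is proportional to the sum of the sizes of
the subtrees on its path, which is $O(n)$.
\end{proof}

\section{Remark on Consensus}
In binary consensus all processes must return the same value, and it must be
the input of an invoked process. Give $P_0$ the input $+1$ and $P_1$ the
input $-1$, fix the other inputs arbitrarily, and let the label be the value
returned. This is a choice protocol. Moreover, $C\sim_A D$ now holds as soon
as the objects and the members of $A$ have the same states in $C$ and $D$.
This allows us to admit further objects.

Call a deterministic type {\em readable} if its operations do not depend on
who applies them, and one of them returns the state without changing it.
The {\em consensus number} of a type \cite{He91} is the largest number of
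processes that can solve deterministic wait-free consensus from registers
and objects of that type, with initial states of their choice.

\begin{theorem}\label{theo.cons}
Against the adaptive adversary, randomized wait-free $n$-process consensus
from registers and deterministic narrow objects has work at least
$(n-2)^2/2$. If the protocol may also use objects of readable deterministic
types with consensus number at most $c$, where $1\le c\le n-2$, then its
work is at least $(n-c-1)^2/2$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem.narrow} and
Theorem~\ref{theo.main}. For the second we show that the protocol is
$(c+1)$-reconcilable. The proof of Lemma~\ref{lem.narrow} leaves only the
case that all processes are poised at one readable object $O$.

Choose a set $S$ of $c+1$ processes that meets both teams. It suffices to
find two scripts within $S$ that begin in different teams and leave $O$ in
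the same state, for then $A$ can be the complement of $S$.

Suppose that there are no such scripts. As in \cite{Ru00}, we show by
induction that any $j\le c+1$ processes can then solve consensus
deterministically. This is trivial for $j=1$. For larger $j$, give them the
pending operations of $j$ members of $S$, with both teams represented. This
divides them into two smaller groups, each of which first agrees on one of
its inputs. Every process writes the agreed value into the register of its
group. It then applies its operation to a fresh shared copy of $O$,
initialized to the current state of $O$, and reads the copy. The state it
reads reveals which group applied the first operation, and it returns the
value in the register of that group. For $j=c+1$ this contradicts the bound
on the consensus number.
\end{proof}

Readable fetch-and-add, swap, and test-and-set have consensus number 2
\cite{He91}. With all of them together, consensus therefore still needs work
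$(n-3)^2/2$.

Narrow objects never lower the quadratic bound, whereas the bound for
readable objects falls as $c$ approaches $n$. This difference is real.
To show it we use two known protocols from multi-writer registers.
\begin{itemize}
\item
The {\em shared coin} of \cite{AC08} for $d$ processes has work $O(d^2)$.
There is a constant $\delta>0$ such that, for each of the two values and
against every adaptive adversary, with probability at least $\delta$ no
participant obtains the other value.
\item
Binary {\em adopt-commit} takes $O(1)$ accesses per process \cite{As12}.
Each process obtains one of the inputs and may be told to commit it. If
somebody commits a value, everybody obtains that value. If all inputs are
equal, everybody commits.
\end{itemize}

\begin{theorem}\label{theo.tight}
For $2\le c\le n-2$ there is a readable deterministic type with consensus
number at most $c$ from which, together with registers, $n$ processes solve
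randomized wait-free binary consensus with work $O(n+(n-c)^2)$.
\end{theorem}

\begin{proof}
The state is a pair $(v,j)$, initially $(\bot,0)$. The operation
$\mathrm{offer}(x)$ increments $j$, sets $v:=x$ if now $j=1$, sets $v:=\bot$
if now $j>c$, and returns the new state. The only other operation is read.

Suppose that $c+1\ge3$ processes could solve consensus deterministically
with this type. The bivalence argument of \cite{He91} gives a configuration
in which all of them are about to offer to one object, and a first move by
$a$ forces a different decision than a first move by $b$. Let everybody move
once, beginning with either $ab$ or $ba$, and ending with the same third
process. That process gets the same response and finds the same memory in
both cases, a contradiction. So the consensus number is at most $c$.

The randomized protocol proceeds in rounds, with fresh objects in each
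round. A process with preference $x$ raises a flag for $x$, calls
$\mathrm{offer}(x)$, and receives $(v,j)$. If $j\le c$, it prefers $v$ from
now on. Otherwise it reads both flags. If only its own is raised, it keeps
$x$. If both are raised, it takes the outcome of a shared coin for $n-c$
processes, acting as participant $j-c$. Finally it runs adopt-commit on its
preference. It decides if it commits, and otherwise enters the next round
with the value obtained.

Every preference is somebody's input. Once a value is committed, it is the
only preference in the next round. Hence the decisions are correct.

Let $x^*$ be the first value offered in a round. It is fixed, and its flag
is raised, before anybody starts the coin of that round. So every process
that does not use the coin prefers $x^*$. With probability at least $\delta$
the others do as well, and then nobody enters the next round. The expected
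number of rounds is thus at most $1/\delta$, and each has work
$O(n+(n-c)^2)$.
\end{proof}

Our lower bounds leave open the cost of consensus from deterministic objects
that are neither narrow nor readable. They also say nothing about weaker
adversaries, or about test-and-set that is merely linearizable.

\end{document}
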